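# An LMI Determines the Achievable Delay Margin for Local Exponential Stabilization over q Actuator Links up to a Sharp Factor log log q

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider a nonlinear plant with a stabilizable linearization and a measured state. Each of its $q$ scalar actuators receives commands over its own link, and the link delays vary arbitrarily in a common interval $[0,r]$. We ask for the largest $r$ for which some causal controller achieves local exponential stability. This margin is shown to lie between $1/(4\gamma^*)$ and $C\ln\ln(q+15)/\gamma^*$, where $\gamma^*$ is obtained from a linear matrix inequality (LMI) with one weight per link and $C$ is an absolute constant. The lower bound is achieved by static linear feedback. The order of the gap is exact: on suitable plants, a nonlinear controller tolerates delays longer than every linear controller does, by a factor of order $\ln\ln q$. The results are applied to a two degrees of freedom robot arm.

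## I. INTRODUCTION

In a networked control system (NCS), the commands reach different actuators at different and unpredictable times. Transmission delay, packet loss, jitter and mis-ordering on a link can be merged into one time-varying delay. Three questions then face the designer:

- How much delay can the best possible controller tolerate?
- Can this amount be computed from the plant model?
- How much is lost by using a simple controller?

Most stability results address a narrower question, in which the controller is given. Delavar, Tavassoli and Beheshti [1], improving on [2], derive an LMI with diagonal weights that certifies a nonlinear NCS with several links. Hybrid and impulsive models lead to other sufficient conditions [3, 4]. When such a test fails, one cannot tell whether the test, the controller or the network is at fault.

Limits that hold for a whole class of controllers are known mainly for linear time-invariant (LTI) control. Upper bounds on the delay margin of single-input single-output plants are given in [5]. Guaranteed margins, including LMI estimates for multiple and time-varying delays, are given in [6]. These results do not restrict other controllers. Indeed, an unknown constant delay with any given bound can be tolerated by a time-varying controller [7], and nonlinear feedback can outperform linear feedback under time-varying uncertainty [8]. Limits for related channel models have been obtained for scalar plants with a random actuator gain [9], and for multi-input plants when the designer may distribute capacity among the channels [10].

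In this work, we answer the three questions for local exponential stabilization by state feedback, with one link per scalar actuator and a common delay bound. Let $r^*$ be the margin achievable by arbitrary causal controllers and $r_{\rm lin}$ the margin achievable by linear ones. We prove that

$$\frac{1}{4\gamma^*}\le r_{\rm lin}\le r^*\le\frac{C\,\ell(q)}{\gamma^*},\qquad \ell(q)=\ln\ln(q+15),$$

where $\gamma^*$ is the optimal value of the LMI problem (3) below. The constant $C$ does not depend on the order of the plant, its poles or its conditioning. We also construct plants with $r^*\ge c\,\ell(q)\,r_{\rm lin}$ for an absolute $c>0$. Thus the worst-case conservatism of the LMI and the largest possible benefit of nonlinear control both have order exactly $\ln\ln q$.

The first inequality (Theorem 1) uses the familiar small-gain treatment of delays [6, 11] and a functional of the form used in [1]. The contributions are the converse (Theorem 2) and its sharpness (Theorem 3). To our knowledge, no comparable converse is available for multi-input plants.

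*Notation*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, $\rho(\cdot)$ the spectral radius, and $e_i$ the $i$th unit vector. Matrix inequalities refer to quadratic forms. A matrix is *antistable* if all its eigenvalues have positive real parts. Expectation is denoted by $\mathbb E$. We put $1/0=\infty$.

## II. NETWORK INDUCED DELAY AND DELAY MARGIN

The plant and its $q$ links are described by

$$\dot x(t)=f(x(t),\hat u(t)),\qquad \hat u_j(t)=u_j(t-d_j(t)),\quad 1\le j\le q, \tag{1}$$

where $u_j$ is the scalar command sent over link $j$, and $u(t)=0$ for $t<0$.

*Assumption 1*: The delays $d_j$ are arbitrary Borel functions with values in $[0,r]$.

*Assumption 2*: The function $f$ is continuously differentiable near the origin, $f(0,0)=0$, and its linearization $(A_0,B_0)$ is stabilizable.

A *causal controller* is any rule producing a Borel signal $u$ such that $u(t)$ is determined by $t$, $x(0)$ and the restriction of the delays to $[0,t)$. This includes every well-posed state feedback, whether nonlinear, discontinuous, time-varying or of infinite memory. The controller is *linear* if, for each $t$, $u(t)$ is a fixed linear function of the path $x|_{[0,t]}$.

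A controller *tolerates* $r$ if there are $\kappa,\alpha>0$ and a neighborhood of the origin such that

$$|x(t)|+|u(t)|\le \kappa e^{-\alpha t}|x(0)|,\qquad t\ge0, \tag{2}$$

for all $x(0)$ in that neighborhood and all delays satisfying Assumption 1. The margins $r^*$ and $r_{\rm lin}$ are the suprema of the values of $r$ tolerated by some causal controller and by some linear controller, respectively.

*Remark 1*: Delays on the sensor side only reduce the information of the controller, so our upper bounds on $r$ remain valid in their presence. For the static feedback of Theorem 1, a delay common to all sensors simply adds to the $d_j$. Sensors polled at different instants are not covered by that theorem.

## III. MAIN RESULTS

Let $\Pi$ be a matrix of full row rank whose kernel is the stable subspace of $A_0$. Define $A\in\mathbb R^{n\times n}$ and $B=[b_1,\dots,b_q]$ by $\Pi A_0=A\Pi$ and $B=\Pi B_0$. Then $(A,B)$ is controllable, and the eigenvalues of $A$ have nonnegative real parts. We assume $n\ge1$, since otherwise $u=0$ tolerates every $r$.

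Let $\gamma^*$ be the infimum of those $\gamma>0$ for which there exist $W>0$ and a diagonal $\Lambda>0$ with

$$AW+WA^\top<B\Lambda B^\top\le2\gamma W,\qquad AWA^\top\le\gamma^2W. \tag{3}$$

For fixed $\gamma$ these are LMIs, so $\gamma^*$ can be found by bisection. The last inequality gives $\gamma^*\ge\rho(A)$, and (8) below shows that $\gamma^*$ is finite.

### A. A linear controller

*Theorem 1*: Let Assumptions 1 and 2 hold, and let $W,\Lambda,\gamma$ satisfy (3). Then $u=-\Lambda B^\top W^{-1}\Pi x$ tolerates every $r<1/(4\gamma)$. Hence $r_{\rm lin}\ge1/(4\gamma^*)$.

*Proof:* A diagonal scaling of the inputs commutes with the delays, so we may change coordinates to get $W=I$ and $\Lambda=I$. Put $y=B^\top\Pi x$. For $t\ge r$ we have $\hat u=w-y$, where $w_j(t)=y_j(t)-y_j(t-d_j(t))$. By (3), $A-BB^\top$ is Hurwitz, and hence so is the linearized closed loop.

Consider its response to $w$ at frequency $\omega$, given by $i\omega\xi=A\xi+B(w-y)$ and $y=B^\top\xi$. Multiplying by $\xi^*$, taking real parts and using (3) gives $|w-y|\le|w|$. Thus $|y|\le2|w|$. For $|\omega|>\gamma$, the bounds $\|A\|\le\gamma$ and $\|B\|^2\le2\gamma$ also give $|y|\le2\gamma|w|/(|\omega|-\gamma)$. Using the first estimate for $|\omega|\le2\gamma$ and the second otherwise, the gain from $w$ to $\dot y$ is at most $4\gamma$.

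Choose $\mu\in(4\gamma,1/r)$. By the strict bounded real lemma there are $P>0$ and $\varepsilon>0$ such that

$$2x^\top P\dot x+|\dot y|^2-\mu^2|w|^2\le-2\varepsilon(|x|^2+|w|^2)$$

for the linearized loop. Near the origin the same holds for (1) with $\varepsilon$ in place of $2\varepsilon$, because the remainder in $\dot x$ is $o(|x|+|w|)$. Let

$$V=x^\top Px+\frac1r\int_{t-r}^t(\theta-t+r)|\dot y(\theta)|^2d\theta .$$

Since $|w|^2\le r\int_{t-r}^t|\dot y|^2$, we obtain, for some $\alpha>0$,

$$\dot V\le-\varepsilon|x|^2-\Big(\frac1r-\mu^2r\Big)\int_{t-r}^t|\dot y|^2\le-2\alpha V .$$

On $[0,r]$, Gronwall's inequality bounds $x$ and $\dot x$ by a multiple of $|x(0)|$. Solutions starting near the origin therefore stay near it and satisfy (2). □

### B. Packet delays and dual processes

Call a pair $(A,B)$ *$r$-steerable* if, from each initial state of $\dot x=Ax+B\hat u$, some causal controller makes $x(t)$ and $u(t)$ tend to zero uniformly over the delays in Assumption 1. The first lemma removes the nonlinearity and the modes on the imaginary axis.

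*Lemma 1*: If a causal controller tolerates $r$ for (1), then $(A+\varepsilon I,B)$ is $r$-steerable for all small $\varepsilon>0$.

*Proof:* Fix $t_1>r$. Given a unit vector $\xi$ and a small $s>0$, take the commands generated for (1) from $x(0)=s\xi$. Divide them by $s$, and replace them by zero from time $t_1$ on. Apply these causal commands to $\dot x=(A_0+\varepsilon I)x+B_0\hat u$ with $x(0)=\xi$.

By (2), differentiability of $f$ and Gronwall's inequality, on $[0,t_1]$ the new state differs from the state of (1), divided by $s$, by an amount that tends to zero with $s$ and $\varepsilon$. This is uniform in $\xi$ and the delays. The commands still in transit at $t_1$ are bounded by $\kappa e^{-\alpha(t_1-r)}$. Taking $t_1$ large and then $s,\varepsilon$ small gives $|x(t_1+r)|\le1/2$.

No nonzero command is in transit at time $t_1+r$, so the procedure can be rescaled and repeated. Applying $\Pi$ completes the proof. □

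In Lemmas 2–6, $(A,B)$ is any controllable pair with $A$ antistable. We write $T_t=e^{-tA^\top}$.

Only delays of the following type will be needed. Fix a cycle length $\tau$ and put $U_k=u(k\tau)$, so that $U_{-1}=0$. Actuator $j$ switches from $[U_{k-1}]_j$ to $[U_k]_j$ at time $k\tau+\delta_{jk}$, where $0\le\delta_{jk}\le\tau$. The resulting delays are at most $2\tau$. With

$$v_{jk}=[U_k-U_{k-1}]_j,\qquad z_k=Ax(k\tau)+BU_{k-1},$$

the linear plant gives

$$z_{k+1}=e^{A\tau}\Big(z_k+\sum_je^{-A\delta_{jk}}b_jv_{jk}\Big). \tag{4}$$

We choose the $\delta_{jk}$ at random, with finitely many outcomes in each cycle. Let $\mathcal F_k$ be generated by the random choices made before cycle $k$, and let $\mathbb E_k$ be the corresponding conditional expectation. By causality, $z_k$ and $v_{jk}$ are $\mathcal F_k$-measurable.

A *dual process* is an adapted sequence $p_k$, with $p_0$ deterministic, such that

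$$p_{k+1}=T_\tau\hat p_k,\qquad \mathbb E_k\hat p_k=p_k,\qquad \sup_k\mathbb E|p_k|<\infty .$$

Complex values are allowed. It plays the role of the adjoint process in stochastic control. From (4),

$$\mathbb E[p_{k+1}^\top z_{k+1}]-\mathbb E[p_k^\top z_k]=\sum_j\mathbb E\big[v_{jk}\,b_j^\top\mathbb E_k(T_{\delta_{jk}}\hat p_k)\big]. \tag{5}$$

*Lemma 2*: Suppose that random delays and a dual process with $p_0\ne0$, chosen without reference to the controller, satisfy

$$b_j^\top\mathbb E_k(T_{\delta_{jk}}\hat p_k)=0\quad\text{for all }j,k. \tag{6}$$

Then $(A,B)$ is not $2\tau$-steerable.

*Proof:* Choose $x(0)$ with $p_0^\top Ax(0)\ne0$. By (5), $\mathbb E[p_k^\top z_k]$ is a nonzero constant for every causal controller. Since $\mathbb E|p_k|$ is bounded, $z_k$ cannot tend to zero uniformly over the delays. □

For a step $h>0$, define the commuting invertible matrices

$$T=T_h,\qquad Y=\tfrac12(T^{-1}-I),\qquad \Psi_0=-Y^{-1},\qquad\Psi_1=T^{-1}Y^{-1}.$$

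For a fair coin $c\in\{0,1\}$ they satisfy

$$\mathbb E\Psi_c=I,\qquad\mathbb E[T^c\Psi_c]=0. \tag{7}$$

*Lemma 3*: If $(A,B)$ is $r$-steerable, then $r\rho(A)<9$. Moreover, $r\mu<2\ln3$ for every real eigenvalue $\mu$ of $A$.

*Proof:* Let $A^\top p_0=\mu p_0$ with $p_0\neq0$. Take $\tau=h$, independent fair coins $c_k$, $\delta_{jk}=c_kh$ and $\hat p_k=\Psi_{c_k}p_k$. By (7), $\mathbb E_k\hat p_k=p_k$ and (6) holds. With $\zeta=e^{-\mu h}$ we have

$$|p_{k+1}|\le\frac{2|\zeta|}{|1-\zeta|}\,|p_k| .$$

Lemma 2 therefore gives $r<2h$ whenever $\zeta\in(-1,0)$ or $|\zeta|\le1/3$. One of these holds for $h=\pi/\max(\operatorname{Re}\mu,|\operatorname{Im}\mu|)\le\sqrt2\pi/|\mu|$. For real $\mu$, take $h=(\ln3)/\mu$. □

The next lemma uses the independence of the links. We need two classical inequalities. By Khintchine's inequality, a vector $g$ of independent fair signs satisfies $\mathbb E|a^\top g|\ge|a|/2$. By Burkholder's inequality [12] and Minkowski's inequality, real martingale differences $D_i$ satisfy

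$$\Big\|\sum_iD_i\Big\|_{L^\nu}\le\nu\Big(\sum_i\|D_i\|_{L^\nu}^2\Big)^{1/2},\qquad\nu\ge2 .$$

From now on, $\nu=2+\ln q$ and $K=4e\nu$.

*Lemma 4*: Let $\mathcal E\ne\{0\}$ be an $A^\top$-invariant subspace and $\mathcal J=\{j:b_j\not\perp\mathcal E\}$. Suppose there are finitely many vectors $\xi_a\in\mathcal E$ and integers $L_a\ge1$ such that, for every $j\in\mathcal J$,

$$\alpha_j^2:=\sum_a(b_j^\top Y^{L_a}\xi_a)^2>K^2\beta_j^2,\qquad \beta_j^2:=\sum_a\sum_{l\ge0}(b_j^\top T^l\xi_a)^2 .$$

Then $(A,B)$ is not $4h$-steerable.

*Proof:* Take $\tau=2h$. In cycle $k$ draw a fair coin $c_k$ and fair signs $g_{ak}$, independent of each other and of the past. Put $\eta_k=\sum_ag_{ak}Y^{L_a-1}\xi_a$. Each delivery time consists of a common part and an individual part,

$$\delta_{jk}=hc_k+h\,\frac{1-\sigma_{jk}}2,\qquad\text{so that}\qquad T_{\delta_{jk}}=T^{c_k}\big(\tfrac12(I+T)+\sigma_{jk}TY\big).$$

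The signs $\sigma_{jk}$ are specified below.

*The dual process.* We write $p_k=P_k+R_k$, starting from any nonzero $P_0\in\mathcal E$ and $R_0=0$. For $j\in\mathcal J$ define

$$y_{jk}=\tfrac14b_j^\top(I+T)^2P_k,\qquad \mu_j=\mathbb E|b_j^\top Y\eta_k|\ge\frac{\alpha_j}2,\qquad s_k=\max_{j\in\mathcal J}\frac{|y_{jk}|}{\mu_j},$$

and set

$$\hat p_k=P_k+\Psi_{c_k}R_k+s_kT^{-1-c_k}\eta_k,\qquad p_{k+1}=T^2\hat p_k .$$

Cycle $i$ thus adds to $p_{i+1}$ one term $s_ig_{ai}T^{1-c_i}Y^{L_a-1}\xi_a$ for each $a$. This term is counted in $R_k$ for $i<k<i+L_a$, and in $P_k$ for $k\ge i+L_a$. The term coming from $P_0$ is always counted in $P_k$. By (7), $\mathbb E_k\hat p_k=p_k$.

*The individual delays.* Given the past, $c_k$ and the $g_{ak}$, draw $\sigma_{jk}\in\{\pm1\}$ with mean

$$-\frac{y_{jk}}{s_k\mu_j}\operatorname{sgn}(b_j^\top Y\eta_k),$$

where $\operatorname{sgn}0=0$. Use mean zero if $s_k=0$ or $j\notin\mathcal J$. Then $\mathbb E_k\sigma_{jk}=0$ by symmetry of $\eta_k$, and $c_k$ is independent of all the signs in cycle $k$. For $j\in\mathcal J$, (7) gives

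$$b_j^\top\mathbb E_k(T_{\delta_{jk}}\hat p_k)=y_{jk}+s_k\mathbb E_k[\sigma_{jk}b_j^\top Y\eta_k]=0 .$$

For $j\notin\mathcal J$ the left side vanishes because $\hat p_k\in\mathcal E$. So (6) holds.

*Boundedness.* While a term is counted in $R$, each cycle multiplies it by $\pm T^{2-c_k}Y^{-1}$. For $k\ge i+L_a$, the term created in cycle $i$ therefore equals $\pm s_ig_{ai}T^{l(i,a,k)}\xi_a$, where

$$l(i,a,k)=2(k-i)-1-(c_i+\dots+c_{i+L_a-1})\ge0$$

and the sign depends only on the coins. For fixed $a$ and $k$ these exponents are distinct, since

$$l(i,a,k)-l(i+1,a,k)=2-c_i+c_{i+L_a}\ge1 .$$

Condition on the entire sequence of coins. Then $s_i$ depends only on the signs $g$ drawn before cycle $i$, and

$$y_{jk}=\tfrac14b_j^\top(I+T)^2T^{2k}P_0+\sum_{i<k}\sum_a\theta_{jkia}\,s_i\,g_{ai}$$

with deterministic coefficients. As the exponents are distinct and $\frac14(I+T)^2$ is an average of powers of $T$, we have $\sum_{i,a}\theta_{jkia}^2\le\beta_j^2$. The summands, ordered by $i$ and then by $a$, are martingale differences. Taking a maximum over at most $q$ links costs a factor $q^{1/\nu}\le e$ in $L^\nu$. Since $\beta_j/\mu_j\le2/K$, we get

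$$\|s_k\|_{L^\nu}\le\bar s+\frac{2e\nu}K\max_{i<k}\|s_i\|_{L^\nu}=\bar s+\frac12\max_{i<k}\|s_i\|_{L^\nu},$$

where $\bar s$ bounds the contribution of $P_0$ and does not depend on $k$ or the coins. Hence $\mathbb Es_k\le2\bar s$.

Since $\rho(T)<1$, the terms created in cycle $i$ contribute to $|p_k|$ at most a constant times $s_i\varrho^{k-i}$, for some $\varrho<1$. Thus $\mathbb E|p_k|$ is bounded, and Lemma 2 applies. □

### C. A limit for all causal controllers

For weights $\lambda\in\mathbb R^q$ with $\lambda\ge0$, define the seminorms

$$[p]_\lambda^2=\sum_j\lambda_j|b_j^\top p|^2,\qquad\|p\|_\lambda^2=\int_0^\infty[T_tp]_\lambda^2dt,\qquad\|p\|_{\lambda,h}^2=\sum_{l\ge0}[T^lp]_\lambda^2 .$$

The same symbols denote the induced operator norms. Let $\Gamma(A,B)$ be the infimum of $\|A^\top\|_\lambda$ over strictly positive weights.

To relate this to (3), take the pair $(A,B)$ of the plant, $\varepsilon>0$ and $\Lambda=\operatorname{diag}\lambda>0$. For $A_\varepsilon=A+\varepsilon I$ we have $\|p\|_\lambda^2=p^\top Wp$, where $W>0$ solves $A_\varepsilon W+WA_\varepsilon^\top=B\Lambda B^\top$. This $W$ satisfies (3) with $\gamma=\|A_\varepsilon^\top\|_\lambda+\varepsilon$. Hence

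$$\gamma^*\le\Gamma(A+\varepsilon I,B)+\varepsilon . \tag{8}$$

The next lemma shows that the factor $K$ lost in Lemma 4 costs only $\ln K$ in the delay.

*Lemma 5*: There is an absolute constant $C_0$ with the following property. Let $h\rho(A)\le1$, let $\mathcal E$ be $A^\top$-invariant, and let $\lambda\ge0$. If

$$[Y^Lp]_\lambda\le K\|p\|_{\lambda,h}\quad\text{for all }p\in\mathcal E,\ L\ge1, \tag{9}$$

then $h\|A^\top p\|_\lambda\le C_0\ln K\,\|p\|_\lambda$ for all $p\in\mathcal E$.

*Proof:* Put $X=hA^\top$. Since $\rho(X)\le1$, the matrix $X=-\log T$ is a polynomial in $T$. The kernel of $\|\cdot\|_{\lambda,h}$ is invariant under $T$, hence under $X$, and so it equals the kernel of $\|\cdot\|_\lambda$. We pass to the quotient of $\mathcal E$ by this kernel, which we may assume nonzero, and complexify. Both seminorms are now Hilbert norms, and $\|T\|_{\lambda,h}\le1$. The constants $C_1,C_2,\dots$ below are absolute.

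*A resolvent bound.* Let $Q(\zeta)=(I-T)(T-\zeta I)^{-1}$. We have $\rho(Y)\le(e-1)/2<1$. For $2|\zeta|<|1-\zeta|$, the identity $T=(I+2Y)^{-1}$ gives

$$Q(\zeta)=\frac2{1-\zeta}\sum_{L\ge1}\Big(\frac{2\zeta}{1-\zeta}\Big)^{L-1}Y^L .$$

Let $\|p\|_{\lambda,h}=1$ and $p'=Q(\zeta)p$. Then (9) gives $[p']_\lambda\le2K/(|1-\zeta|-2|\zeta|)$. Since $Tp'=\zeta p'+(I-T)p$, we also have

$$\|p'\|_{\lambda,h}\le[p']_\lambda+\|Tp'\|_{\lambda,h}\le[p']_\lambda+|\zeta|\,\|p'\|_{\lambda,h}+2 .$$

These estimates apply on the circle $|\zeta|=1/4$ and on the interval $(-1,0)$. On that interval, $|1-\zeta|-2|\zeta|=1-|\zeta|$. For $|\zeta|>1$, contractivity gives $\|Q(\zeta)\|_{\lambda,h}\le2/(|\zeta|-1)$.

The slit annulus $\Omega=\{1/4<|\zeta|<4\}\setminus(-\infty,0]$ contains the spectrum of $T$, and we have shown that

$$\|Q(\zeta)\|_{\lambda,h}\le\frac{C_1K}{(1-|\zeta|)^2},\qquad\zeta\in\partial\Omega\setminus\{-1\}.$$

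*Powers of $X$.* For $l\ge1$ let

$$\varphi(\zeta)=\frac{z^l(z^2+\pi^2)^2}{1-\zeta},\qquad z=-\log\zeta .$$

This function is analytic in $\Omega$ and continuous up to the circles and both sides of the slit. On the boundary $|z|<4$, and $z^2+\pi^2$ vanishes at $\zeta=-1$ on both sides. Hence $|\varphi(\zeta)|\le C_24^l(1-|\zeta|)^2$ there. By Cauchy's formula,

$$X^l(X^2+\pi^2I)^2=-\frac1{2\pi i}\oint_{\partial\Omega}\varphi(\zeta)Q(\zeta)\,d\zeta ,$$

so this operator has $\|\cdot\|_{\lambda,h}$-norm at most $C_3K4^l$. The same bound holds for $\|\cdot\|_\lambda$, because the operator commutes with $T_t$ and $\|p\|_\lambda^2=\int_0^h\|T_tp\|_{\lambda,h}^2dt$.

Writing $a_l=\|X^l\|_\lambda$, we obtain $a_{l+4}\le2\pi^2a_{l+2}+\pi^4a_l+C_3K4^l$. Since $72\pi^2+\pi^4<6^4$, induction yields

$$a_l\le C_4(K+a_1^4)\,6^l,\qquad l\ge1, \tag{10}$$

where we may take $C_4\ge1$.

*Return to the first power.* We use the classical derivation of the Landau–Kolmogorov inequality from Markov's inequality. The latter states that a polynomial $P$ of degree at most $l$ satisfies $|P'|\le(2l^2/s)\max|P|$ on $[0,s]$ [13].

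The operators $e^{-tX}$, $t\ge0$, are contractions for $\|\cdot\|_\lambda$. For unit vectors $p,p'$, the function $\operatorname{Re}\langle e^{-tX}p,p'\rangle_\lambda$ is therefore bounded by $1$, and its $l$th derivative by $a_l$. Its Taylor polynomial of degree $l-1$ is bounded by $2$ on $[0,s]$, where $s=(l!/a_l)^{1/l}$. For $l\ge2$, Markov's inequality at $t=0$ gives

$$a_1\le4l^2/s\le4e\,l\,a_l^{1/l}.$$

Take $l=\lceil\ln(C_4(K+a_1^4))\rceil$ and use (10). Then $a_1\le24e^2\lceil\ln(C_4(K+a_1^4))\rceil$, which implies $a_1\le C_0\ln K$. □

Some links may act only on modes that are easy to control. The last lemma removes them.

*Lemma 6*: Let $0<\bar\gamma<\Gamma(A,B)$. There is an $A^\top$-invariant subspace $\mathcal E\ne\{0\}$ with the following property. If $\lambda\ge0$, $\gamma<\bar\gamma$ and $\|A^\top p\|_\lambda\le\gamma\|p\|_\lambda$ on $\mathcal E$, then $\|\cdot\|_\lambda$ vanishes on $\mathcal E$.

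*Proof:* Call $\lambda\ge0$ *good* if $\|A^\top p\|_\lambda\le\gamma\|p\|_\lambda$ on all of $\mathbb R^n$ for some $\gamma<\bar\gamma$. The zero vector is good. Choose a good $\lambda^0$ for which the kernel $\mathcal E$ of $\|\cdot\|_{\lambda^0}$ has the least dimension. This kernel is invariant. It is nonzero, since otherwise a small positive perturbation of $\lambda^0$ would give $\Gamma(A,B)<\bar\gamma$.

Suppose that $\lambda$ violates the claim. Then $\mathcal E'=\{p\in\mathcal E:\|p\|_\lambda=0\}$ is a proper invariant subspace of $\mathcal E$. For $\gamma'<\bar\gamma$ close to $\bar\gamma$, consider on $\mathbb R^n/\mathcal E'$ the form

$$F_\lambda(p)=\gamma'^2\|p\|_\lambda^2-\|A^\top p\|_\lambda^2$$

and the analogous form $F_{\lambda^0}$. The latter is nonnegative and vanishes exactly on $\mathcal E/\mathcal E'$, where $F_\lambda$ is positive definite. By compactness of the unit sphere, $F_\lambda+tF_{\lambda^0}$ is positive definite for large $t$. Then $\lambda+t\lambda^0$ is good and has kernel $\mathcal E'$, a contradiction. □

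The following theorem is the main result.

*Theorem 2*: There is an absolute constant $C$ such that, under Assumptions 1 and 2,

$$r^*\le C\,\ell(q)/\gamma^* .$$

*Proof:* We first show that a controllable, antistable, $r$-steerable pair satisfies

$$\Gamma(A,B)\le9C_0\ln K/r. \tag{11}$$

Take $h=r/9$, so that $h\rho(A)\le1$ by Lemma 3. If (11) fails, choose $\bar\gamma$ strictly between $C_0\ln K/h$ and $\Gamma(A,B)$. Take $\mathcal E$ from Lemma 6 and $\mathcal J$ as in Lemma 4. Controllability gives $\mathcal J\ne\emptyset$.

Let $\lambda$ be a probability vector supported on $\mathcal J$. Then $\|\cdot\|_\lambda$ does not vanish on $\mathcal E$, so (9) fails by Lemmas 5 and 6. That is, some $\xi\in\mathcal E$ and $L\ge1$ satisfy

$$\sum_{j\in\mathcal J}\lambda_j\Big[(b_j^\top Y^L\xi)^2-K^2\sum_{l\ge0}(b_j^\top T^l\xi)^2\Big]>0 .$$

By compactness, finitely many pairs $(\xi_a,L_a)$ suffice for all such $\lambda$. By the minimax theorem for matrix games, some convex combination of the corresponding brackets is positive for every $j\in\mathcal J$. Absorbing its weights into the $\xi_a$ gives the hypothesis of Lemma 4. Since $4h\le r$, this contradicts $r$-steerability and proves (11).

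Now let a causal controller tolerate $r$ for (1). By Lemma 1, (11) applies to $(A+\varepsilon I,B)$ for all small $\varepsilon>0$. By (8), $r\gamma^*\le9C_0\ln K$. Finally, $\ln K=\ln(4e(2+\ln q))$ is at most an absolute multiple of $\ell(q)$. □

### D. Sharpness

*Theorem 3*: There is an absolute constant $C'$ such that, for every sufficiently large $q$, some controllable linear plant with $q$ links satisfies

$$r^*\ge\frac1{250},\qquad r_{\rm lin}\le\frac{C'}{\ell(q)} .$$

By Theorem 1, this plant also has $r^*\gamma^*\ge\ell(q)/(1000\,C')$.

*Proof:* Let $M\ge2$ be even, $N=2M-1$ and $\tau=2/M$. Let $H=2I+S\in\mathbb R^{N\times N}$, where $Se_l=e_{l+1}$ for $l<N$ and $Se_N=0$. Then $\|H\|\le3$ and $\|e^{-tH}\|\le e^{-t}$ for $t\ge0$. Put $T=e^{-\tau H^\top}$.

*Step 1: a concentrated response.* With $a=e^{-\tau}$, expand

$$1-a^M\Big(\frac{a-\zeta}{1-a\zeta}\Big)^M=\sum_{k\ge0}\psi_k\zeta^k .$$

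This rational function vanishes at infinity, so $a^{-k}\psi_k$ is a polynomial in $k$ of degree less than $M$. The fraction has modulus one on the unit circle. Hence $\psi_0=1-a^{2M}$ and, by Parseval's identity, $\sum_{k\ge1}\psi_k^2=a^{2M}(1-a^{2M})$. The numbers $\phi_k=\psi_k^2/\psi_0^2$ therefore satisfy

$$\phi_0=1,\qquad\sum_{k\ge1}\phi_k=\frac1{e^4-1}<\frac1{40},\qquad\phi_k=e^{-2k\tau}P(k\tau),$$

for a polynomial $P$ of degree less than $N$. Thus $\phi_k=e_1^\top T^k\xi$, where $[\xi]_{l+1}=(-1)^lP^{(l)}(0)$.

Integers are multiples of $\tau$, so $|P(i)|\le e^{2i}$ for $i=0,1,\dots$. The forward differences with unit step therefore obey $|\Delta^iP(0)|\le9^i$. On polynomials $d/dt=\log(1+\Delta)$, and by Cauchy's estimate the coefficient of $\zeta^i$ in $(\log(1+\zeta))^l$ is at most $2^i$ in modulus. Each entry of $\xi$ is thus at most $18^N$ in modulus. Also $\sum_k|T^k\xi|\le M|\xi|$. We can therefore choose an integer $m=e^{O(M)}$ with

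$$\frac1{\sqrt m}\sum_{k\ge0}|T^k\xi|\le\frac1{40}. \tag{12}$$

*Step 2: the plant and a nonlinear controller.* The state is a matrix $x\in\mathbb R^{N\times m}$. We use the Frobenius inner product $\langle\cdot,\cdot\rangle$ and its norm $|\cdot|$. The drift is $Hx$.

By the usual volume argument, the unit sphere of the state space has a symmetric $\frac12$-net $\Theta$ with at most $2\cdot5^{Nm}$ points. There is one link for each $j=(i,\theta)$, with input direction

$$b_{i,\theta}=e_1e_i^\top+\theta/\sqrt m,\qquad1\le i\le m,\quad\theta\in\Theta .$$

These directions span the state space, and their number is at most $\exp(e^{O(M)})$.

Let $r=1/250$ and $t_0=1/20$. At each multiple of $t_0$, the controller reads $x$ and picks $\theta\in\Theta$ with $\big|x-|x|\theta\big|\le|x|/2$. For a time $t_0-r$ it sends $\mp|x|/(2t_0\sqrt m)$ on the links $(i,\pm\theta)$, $1\le i\le m$. All other commands are zero.

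When all these $2m$ commands are applied, the total input is $-|x|\theta/t_0$. This is the case except during two intervals of length $r$. During those intervals an arbitrary subset of the commands is applied. The matrices $e_1e_i^\top$ are orthonormal, so the total input then differs from $-|x|\theta/t_0$ by at most $3|x|/(2t_0)$. Since $\|e^{-tH}-I\|\le3t$, each period multiplies $|x|$ by at most

$$e^{3t_0}\Big(\frac12+\frac{3t_0}2+\frac{3r}{t_0}\Big)<0.95 .$$

Hence $r^*\ge1/250$.

*Step 3: linear controllers.* Fix a linear controller. Use packet delays with cycle $\tau$ and $\delta_{jk}=\tau(1-\sigma_{jk})/2$. Draw independent vectors $g_k\in\{\pm1\}^m$ of fair signs. For $j=(i,\theta)$, let $\sigma_{jk}=[g_k]_i$ if $v_{jk}\ge0$ and $\sigma_{jk}=-[g_k]_i$ otherwise. During cycle $k$, actuator $j$ then applies

$$[U_{k-1}]_j+\tfrac12\big(v_{jk}+[g_k]_i|v_{jk}|\big).$$

By linearity and induction, $v_{jk}$ is a fixed linear function of $x(0)$ and the products $[g_l]_{i'}|v_{j'l}|$ with $l<k$ and $j'=(i',\theta')$. For fixed $j$ and $k$ we can therefore write

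$$v_{jk}=\mathbb Ev_{jk}+\sum_{l<k}\chi_l^\top g_l ,$$

where $\chi_l$ is $\mathcal F_l$-measurable. The $l$th summand equals $\mathbb E_{l+1}v_{jk}-\mathbb E_lv_{jk}$. Khintchine's inequality now gives

$$\big|\mathbb E[v_{jk}g_l]\big|=|\mathbb E\chi_l|\le2\,\mathbb E|\chi_l^\top g_l|\le4\,\mathbb E|v_{jk}| . \tag{13}$$

Take the dual process with $\hat p_k=p_k+\xi g_k^\top$, $|p_0|=1/10$ and $\langle p_0,z_0\rangle>0$. It is given by

$$p_k=T^kp_0+\sum_{l<k}T^{k-l}\xi g_l^\top$$

and is bounded. Put $\phi_{jk}=b_j^\top T^k\xi\in\mathbb R^m$. By (12), $\sum_{k\ge0}|\phi_{jk}-\phi_ke_i|\le1/40$, and so $\sum_{k\ge1}|\phi_{jk}|\le1/20$. The contribution of link $j$ to the right side of (5) is

$$\tfrac12[\phi_{j0}-\phi_{j1}]_i\,\mathbb E|v_{jk}|+\mathbb E\big[v_{jk}\langle b_j,\tfrac12(I+T)p_k\rangle\big].$$

The first term is at least $0.475\,\mathbb E|v_{jk}|$. By (13) and $|b_j|\le2$, the second is at most $(2/10+4/20)\mathbb E|v_{jk}|$ in modulus. Hence $\mathbb E\langle p_k,z_k\rangle$ is positive and nondecreasing, which is incompatible with (2). So $r_{\rm lin}\le2\tau=4/M$.

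Given a large $q$, take the largest even $M$ for which the construction uses at most $q$ links, and add links with $b_j=0$. Then $M$ is at least a positive absolute multiple of $\ell(q)$. □

*Remark 2*: The poles alone do not determine the margin, even under full actuation. Take $A=H$ and $b_j=e_1+\varepsilon e_j$, $1\le j\le N$. For small $\varepsilon>0$, Step 3 applies with $m=1$ and gives $r_{\rm lin}\le4/M$. Theorems 1 and 2 then give $r^*=O(\ell(N)/N)$. If all commands shared a single delay, the controller could invert $B$. Theorem 1 with $B=W=I$, $\Lambda=7I$ and $\gamma=7/2$ would then allow every $r<1/14$. Splitting one link into $N$ links can thus reduce the margin by a factor of order at least $N/\ln\ln N$.

## IV. CASE STUDY

Consider the two-joint robot arm of [1], with masses $1.5$ kg and $0.8$ kg, lengths $0.5$ m and $0.4$ m, and $g=9.8$ m/s². Each joint torque is sent over its own link. We balance the arm in the upright position. The deviation $\vartheta$ of the joint angles then obeys, to first order, $M_0\ddot\vartheta=G_0\vartheta+\hat u$, with

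$$M_0=\begin{bmatrix}1.023&0.288\\0.288&0.128\end{bmatrix},\qquad G_0=\begin{bmatrix}14.406&3.136\\3.136&3.136\end{bmatrix}.$$

Let $G_0w_i=\mu_i^2M_0w_i$ with $\mu_i>0$ and $[w_i]_1=1$. In the unstable coordinates $w_i^\top M_0(\dot\vartheta+\mu_i\vartheta)$,

$$A\approx\begin{bmatrix}3.693&0\\0&7.347\end{bmatrix},\qquad B\approx\begin{bmatrix}1&0.570\\1&-3.289\end{bmatrix}.$$

The entries in the second column of $B$ have opposite signs. Hence a positive diagonal matrix, $\Lambda\approx\operatorname{diag}(1.875,1)$, makes $B\Lambda B^\top$ diagonal. Then $W=B\Lambda B^\top/(2\gamma)$ satisfies (3) for every $\gamma>\rho(A)$. Therefore $\gamma^*=\rho(A)\approx7.347\ \mathrm{s}^{-1}$.

Theorem 1 gives $r_{\rm lin}>34$ ms. Lemmas 1 and 3 give $r^*\le2\ln3/\rho(A)<300$ ms. Table I lists these values together with the delay bounds reported in [1], which are twice the control cycles given there.

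TABLE I. DELAY BOUNDS FOR THE ROBOT ARM

| Result | Controller | Statement on $r$ |
|---|---|---|
| Method of [2] | Computed torque | 0.30 ms reported sufficient |
| Method of [1] | Computed torque | 1.58 ms reported sufficient |
| Theorem 1 | Static linear feedback | 34 ms is tolerated |
| Lemmas 1 and 3 | Any causal controller | 300 ms is not tolerated |

The first two rows are given for scale only. They concern a prescribed controller with separately polled sensors, whereas the last two concern local stabilization of (1) at the upright position.

## V. CONCLUSION

For local exponential stabilization by state feedback over $q$ scalar actuator links with a common delay bound, one LMI problem determines the best delay margin of all causal controllers up to a factor of order $\ln\ln q$. Static linear feedback is optimal within the same factor, whatever the order of the plant, and the order $\ln\ln q$ cannot be reduced. The constant in Theorem 2 is large and has not been optimized. Unequal delay bounds and links carrying several inputs are not treated here. It also remains open whether $r_{\rm lin}\gamma^*$ is bounded by an absolute constant.
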